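# THE NUMBER OF CELLS NEEDED TO IDENTIFY A DOUBLE DIRICHLET MIXTURE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Single-cell RNA-seq lets an investigator sort cells into subtypes and compare subtype frequencies across biological conditions. For this comparison Ma, Korthauer, Kendziorski and Newton [1] introduced the double Dirichlet mixture, the prior behind scDDboost. It has one component for each partition of the $K$ subtypes. Under that component, two conditions agree on the total frequency of every block and divide these totals independently. The mixing weights thus describe which subtypes tend to replace one another. They are taken to be equal in [1], but with many comparable experiments one would want to learn them. We ask how many cells each experiment must contain before the distribution of its subtype counts determines the weights.

Identifiability of finite mixtures is a matter of linear independence [2]. A mixture of $M$ binomial or multinomial distributions is identified by $2M-1$ trials [3, 4], and by fewer under independence assumptions on the components [5]. Those results concern mixing distributions with finitely many atoms, whereas each component here is a continuous distribution. Nguyen and Gupta [6] study identifiability of mixtures of Dirichlet densities and show that unrestricted Dirichlet-multinomial mixtures are not identifiable. Mao and Wu [7] determine how many grouped comparisons identify a mixture of permutations. Dependent Dirichlet vectors have also been studied through canonical correlations [8] and through the spectral gap of block resampling, which two particles already determine [9]. To our knowledge, no sample-size bound has been given for the double Dirichlet weights.

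We allow arbitrary weights on all partitions, and take each block hyper-parameter to be the sum of its subtype hyper-parameters $\alpha_k$. With two conditions and $\alpha_k=1$, the setting of the asymptotic analysis in [1], the number of cells needed per condition lies between $\frac13K^{3/2}-O(K)$ and $\frac23K^{3/2}+K$. With the Jeffreys choice $\alpha_k=\frac12$, it is exactly $\lfloor K^2/16\rfloor$ for all sufficiently large even $K$. For a fixed common value $\alpha_k=a$, the order is $K^2$ when $a\in\{\frac12,\frac13,\frac14,\dots\}$ and $K^{3/2}$ for every other $a>0$.

With a fixed number $J$ of conditions and a fixed common $a$, the order is $K^{1+1/J}$ outside an explicit set of rational values. On that set, which always contains $\frac12$, it is $K^{1+1/(J-1)}$. In this sense the Jeffreys prior forfeits one whole experimental condition.

## 2. Modeling

2.1. **Counts, prior, and threshold.** There are $K\ge2$ subtypes and $J\ge2$ conditions. Let $\Pi$ be the set of partitions of $\{1,\dots,K\}$. Fix $\alpha_1,\dots,\alpha_K>0$ and, throughout the paper, put
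$$\beta_b=\sum_{k\in b}\alpha_k$$
for every block $b$. Under the component $p_\pi$, $\pi\in\Pi$, draw independently
$$(\Phi_b)_{b\in\pi}\sim\text{Dirichlet}(\beta_b:b\in\pi),\qquad (\tilde\phi^j_k)_{k\in b}\sim\text{Dirichlet}(\alpha_k:k\in b)\quad(b\in\pi,\ j\le J),$$
and set $\phi^j_k=\Phi_b\tilde\phi^j_k$ for $k\in b$. Given these frequencies, the count vectors $t^j\sim\text{Multinomial}(n_j,\phi^j)$ are independent. For $J=2$ this is the model of [1]. The component $p_\pi$ is concentrated on the event $A_\pi$ that each block of $\pi$ has the same total frequency in all conditions.

Write $p_\pi(t)$ for the predictive mass of the table $t=(t^j_k)$. We say that the weights are *identifiable* if the map $\omega\mapsto\sum_\pi\omega_\pi p_\pi(\cdot)$ is one-to-one on probability vectors $\omega$. The *threshold* $n^*$ is the least $n$ for which this holds with $n_1=\dots=n_J=n$. Below the threshold, no number of replicate experiments determines the weights, even when subtype labels are observed without error.

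2.2. **Moment functionals.** Let $(\beta)_i=\beta(\beta+1)\cdots(\beta+i-1)$, and let $|t|$ be the sum of the entries of $t$. For $\beta>0$, define a linear functional on polynomials in $x=(x_1,\dots,x_J)$ by
$$\lambda_\beta(x^t)=\frac{(\beta)_{|t|}}{\prod_j(\beta)_{t_j}}.\tag{1}$$
Give each subtype $k$ its own variables $\mathbf x_k=(x_{k,1},\dots,x_{k,J})$. For a polynomial $F$ in these variables, with complex coefficients allowed, let $F|_\pi$ be the result of substituting one common vector $\mathbf y_b$ for all $\mathbf x_k$ with $k\in b$. Put
$$\Lambda_\pi(F)=\Big(\bigotimes_{b\in\pi}\lambda_{\beta_b}\Big)(F|_\pi),\qquad \Lambda_c=\sum_\pi c_\pi\Lambda_\pi .$$
The same notation applies to partitions of a subset of the subtypes. The *degree in condition $j$* is the total degree in $x_{1,j},\dots,x_{K,j}$. The following three properties are proved in Appendix A.

**Property 1:** A real vector $c$ satisfies $\sum_\pi c_\pi p_\pi(\cdot)=0$ if and only if $\Lambda_c$ vanishes on all polynomials of degree at most $n_j$ in each condition $j$. The weights are identifiable if and only if this happens only for $c=0$.

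For $J=2$, put $z=x_1-1$ and $w=x_2-1$, and call $u-v$ the *charge* of the monomial $z^uw^v$.

**Property 2:** For $J=2$,
$$\lambda_\beta(z^uw^v)=1[u=v]\,\frac{u!}{(\beta)_u}.\tag{2}$$
On setting $w=\bar z$, the functional $\lambda_1$ is the uniform distribution on the unit circle. For $\beta>1$, $\lambda_\beta$ is the distribution on the unit disc with density $(\beta-1)(1-|z|^2)^{\beta-2}$ relative to normalized area. The degree restriction in Property 1 may be replaced by total degree at most $2\min(n_1,n_2)$.

These are the standard weighted Bergman measures [10]. By the last assertion, two conditions identify the weights exactly when $\min(n_1,n_2)\ge n^*$.

For general $J$, call $\beta$ *resonant* if $(J-1)\beta\in\{1,\dots,J-1\}$, and call a block $b$ resonant if $\beta_b$ is. Let
$$Q(x)=x_1\cdots x_J-\sum_{j}\prod_{i\ne j}x_i .$$

**Property 3:** If $\beta$ is resonant, then $\lambda_\beta(Q^{J-1}f)=0$ for every polynomial $f$.

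For $J=2$ the only resonant value is $\beta=1$, and $Q=zw-1$ is the equation of the circle. This suggests where the exponents come from. Telling $m$ blocks apart calls for $m$ independent polynomials. Their degrees must sum to order $m^{3/2}$ on the disc and to order $m^2$ on the circle. Under the Jeffreys prior, every block of two subtypes lives on the circle.

## 3. Operating Characteristics

In this section $J=2$ and $m=\lfloor K/2\rfloor$.

3.1. **Uniform hyper-parameters.** Let $D(m)$ be the sum of the first $m$ terms of $0,1,1,2,2,2,3,3,3,3,\dots$, the list of degrees of the monomials in two variables. The $i$th term is $\sqrt{2i}+O(1)$, so $D(m)=\frac13K^{3/2}+O(K)$.

**Theorem 1.** *If $J=2$ and $\alpha_k=1$ for all $k$, then*
$$D(m)\le n^*\le\tfrac23K^{3/2}+K .$$
*The lower bound holds for every common value of the $\alpha_k$.*

3.2. **Jeffreys hyper-parameters.** Here the threshold is eventually given by an exact formula.

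**Theorem 2.** *If $J=2$ and $\alpha_k=\frac12$ for all $k$, then for $K\ge6$*
$$n^*\ge\lfloor m^2/4\rfloor+(K-2m),$$
*and equality holds for $K\ge2\times10^5$.*

Table 1 evaluates the bounds. For the running example of [1], with 7 subtypes, 12 cells per condition identify all 877 weights when $\alpha_k=1$.

| $K$ | $\alpha_k=1$, lower bound | $\alpha_k=1$, upper bound | $\alpha_k=\frac12$, lower bound |
|---|---|---|---|
| 7 | 2 | 12 | 3 |
| 20 | 20 | 63 | 25 |
| 100 | 285 | 699 | 625 |
| 1000 | 10,044 | 21,447 | 62,500 |

TABLE 1. Bounds on the number of cells per condition. The upper bounds use the sharper form (5) in Appendix C.

3.3. **Pairs of subtypes.** If only partitions into pairs receive weight, the threshold is exact for every even $K$ and every common hyper-parameter of at least $\frac12$.

**Proposition 1.** *Let $J=2$, $K=2m$ and $\alpha_k=a$ for all $k$. Weights supported on partitions into pairs are identifiable if and only if $\min(n_1,n_2)\ge D(m)$ when $a>\frac12$, and if and only if $\min(n_1,n_2)\ge\lfloor m^2/4\rfloor$ when $a=\frac12$.*

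The ambiguity below the threshold affects the posterior probabilities $P(A_\pi\mid t)$ that [1] uses to score genes. For a permutation $g$ of $\{1,\dots,m\}$, let $\pi_g$ have blocks $\{g(i),m+i\}$.

**Proposition 2.** *Let $J=2$, $K=2m$, $\alpha_k=a>0$ for all $k$, and $\min(n_1,n_2)<D(m)$. Equal weights on the $\pi_g$ with $g$ even, and equal weights on those with $g$ odd, give the same distribution of counts. For every even $g$ and every table $t$, the probability $P(A_{\pi_g}\mid t)$ is positive under the first prior and zero under the second.*

## 4. Theoretical issues

4.1. **Resonance and multiple conditions.** For equal hyper-parameters we obtain the order of the threshold in every case.

**Theorem 3.** *Fix $J\ge2$ and $a>0$, and let $\alpha_k=a$ for all $k$. As $K\to\infty$,*
$$n^*=\begin{cases}\Theta\big(K^{1+1/(J-1)}\big)&\text{if }\ell a\text{ is resonant for some integer }\ell\ge2,\\[2pt] \Theta\big(K^{1+1/J}\big)&\text{otherwise.}\end{cases}$$
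*The implied constants may depend on $J$ and $a$.*

For every $J$, the value $a=\frac12$ falls in the first case and $a=1$ in the second.

4.2. **Unequal hyper-parameters.** The upper bounds need no symmetry, and their constants do not depend on $\alpha$.

**Theorem 4.** *Let $J\ge2$, $C_J=3J(J+1)$, and let $\alpha_1,\dots,\alpha_K>0$ be arbitrary.*

*(a) $n^*\le C_JK^{1+1/(J-1)}$.*

*(b) If no block of two or more subtypes is resonant, then $n^*\le C_JK^{1+1/J}$.*

*(c) There are $c_J>0$ and $K_J$, depending only on $J$, such that $n^*\ge c_JK^{1+1/J}(\log K)^{-1/J}$ for $K\ge K_J$.*

The hypothesis of (b) holds whenever all $\alpha_k>\frac12$, and also for almost every $\alpha$.

Lower bounds are proved in Appendix B and upper bounds in Appendices C to E. Several devices in them are classical. Antisymmetrization, and the comparison of partitions through the columns of a tableau, come from the theory of Specht modules [11]. Products of Vandermonde determinants that vanish on partition subspaces appear in [12], and two-variable monomial determinants in [13]. Separating pairings by orthonormal vectors is familiar from the invariant theory of the orthogonal group [14].

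## 5. Discussion

Although the number of weights grows faster than exponentially in $K$, a polynomial number of cells per condition identifies them. The exponent depends on the number of conditions and on an arithmetic property of the hyper-parameters. In particular, the uniform and Jeffreys defaults have different exponents.

These results concern exact identifiability. They do not bound the number of replicate experiments needed for accurate estimation. Predictive masses are continuous in $a$, so at fixed sample sizes two weight vectors that are indistinguishable at $a=\frac12$ remain nearly so for nearby $a$. Structured families of weights may also need far fewer cells than the unrestricted family.

Three gaps remain. The bounds in Theorem 1 differ asymptotically by a factor of two. The bounds in Theorem 4(b) and (c) differ by a power of $\log K$. Finally, we have not determined the smallest $K$ from which equality holds in Theorem 2.

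## Appendix A

Proof of Property 1

*Proof.* The Dirichlet moment formula gives
$$E_\pi\prod_{j,k}(\phi^j_k)^{t^j_k}=\frac{\prod_{j,k}(\alpha_k)_{t^j_k}}{(\sum_k\alpha_k)_{|t|}}\;\Lambda_\pi\Big(\prod_{j,k}x_{k,j}^{t^j_k}\Big).\tag{3}$$
The prefactor is positive and does not depend on $\pi$. The mass $p_\pi(t)$ is this moment times multinomial coefficients. So $\sum c_\pi p_\pi(\cdot)=0$ says that $\sum c_\pi E_\pi$ annihilates the monomials with $|t^j|=n_j$ for all $j$. Multiplying by powers of $\sum_k\phi^j_k=1$ extends this to $|t^j|\le n_j$, and (3) gives the first assertion.

Two weight vectors with the same count distribution differ by such a $c$. Conversely, summing over $t$ shows that such a $c$ has $\sum c_\pi=0$. If $c\ne0$, its normalized positive and negative parts are distinct weight vectors with the same count distribution. □

Proof of Property 2

*Proof.* By the Chu–Vandermonde identity, the functional defined by the right side of (2) sends $(1+z)^{s}(1+w)^{t}$ to
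$$\sum_u\binom su\binom tu\frac{u!}{(\beta)_u}=\frac{(\beta+t)_s}{(\beta)_s}=\frac{(\beta)_{s+t}}{(\beta)_s(\beta)_t}.$$
It therefore equals $\lambda_\beta$. Integration in polar coordinates shows that the stated distributions have the moments (2).

Changing variables from $x$ to $(z,w)$ preserves the degree in each condition. By (2), $\Lambda_\pi$ annihilates a monomial in the $z_k,w_k$ unless every block of $\pi$ has total charge zero. Thus only monomials of equal degree in the two conditions matter, and for these the two degree restrictions coincide. □

Proof of Property 3

*Proof.* Let $M_{p,q}(x^t)=\Gamma(q+|t|)/\prod_j\Gamma(p+t_j)$, so that $\lambda_\beta$ is proportional to $M_{\beta,\beta}$. Then
$$M_{p,q}(Qx^t)=\frac{\Gamma(q+|t|+J-1)}{\prod_j\Gamma(p+t_j+1)}\Big(q+|t|+J-1-\sum_j(p+t_j)\Big).$$
Hence $M_{p,q}(Qf)=(q-Jp+J-1)\,M_{p+1,q+J-1}(f)$ for all $f$. Each iteration lowers the scalar factor by one. After $J-1$ iterations from $p=q=\beta$, the accumulated factor is $\prod_{i=1}^{J-1}\big(i-(J-1)\beta\big)$, which is zero for resonant $\beta$. □

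## Appendix B

This appendix proves the lower bounds. Suppose first that all $\alpha_k=a$. Fix a block size $\ell\ge2$ and let $r=\lfloor K/\ell\rfloor$. Divide the subtypes $r+1,\dots,\ell r$ into consecutive sets $B_1,\dots,B_r$ of size $\ell-1$. For a permutation $g$ of $\{1,\dots,r\}$, let $\pi_g$ have blocks $\{g(i)\}\cup B_i$, with all remaining subtypes as singletons. These partitions are distinct. Put $c_{\pi_g}=\operatorname{sgn}(g)$, and $c_\pi=0$ otherwise. For $F=\prod_kf_k(\mathbf x_k)$,
$$\Lambda_c(F)=\det\Big[\lambda_{\ell a}\Big(f_i\prod_{k\in B_{i'}}f_k\Big)\Big]_{i,i'\le r}\ \prod_{k>\ell r}\lambda_a(f_k).\tag{4}$$
If the weights are identifiable, then (4) is nonzero for some monomial $F$ of admissible degree.

Proof of the lower bound in Theorem 1, and of Proposition 2

*Proof.* Take $J=\ell=2$. If (4) is nonzero for a monomial $F$, then $f_1,\dots,f_m$ are distinct, and so are $f_{m+1},\dots,f_{2m}$. Thus $\deg F\ge2D(m)$. By Property 2, $\sum_g\operatorname{sgn}(g)p_{\pi_g}(\cdot)=0$ whenever $\min(n_1,n_2)<D(m)$. This proves the bound and the first assertion of Proposition 2.

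Let $g'\ne g$. Some block of $\pi_g$ meets two different blocks of $\pi_{g'}$. Under $p_{\pi_{g'}}$ and given $\Phi$, the change in its total frequency is a sum of two independent continuous variables. So $A_{\pi_g}$ has probability zero under $p_{\pi_{g'}}$. It has probability one under $p_{\pi_g}$, and all predictive masses are positive. The second assertion follows. □

Proof of the lower bound in Theorem 2

*Proof.* Put $D_0(m)=\sum_{i=1}^m\lfloor i/2\rfloor=\lfloor m^2/4\rfloor$, and use monomials in $z,w$. The degree of a monomial is at least the absolute value of its charge. So $m$ monomials with distinct charges have degrees summing to at least $D_0(m)$. For monomials $f,f'$, the value $\lambda_1(ff')$ is 1 if their charges cancel and 0 otherwise.

If $K=2m$, take $\ell=2$ in (4). A nonzero determinant requires distinct charges among $f_1,\dots,f_m$ and among $f_{m+1},\dots,f_{2m}$. Hence $\deg F\ge2D_0(m)$, and $n^*\ge D_0(m)$.

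If $K=2m+1$, let $g$ permute $\{1,\dots,m+1\}$. Give coefficient $\operatorname{sgn}(g)$ to the partition with pairs $\{g(i),m+1+i\}$, $i\le m$, and singleton $\{g(m+1)\}$. Now $\Lambda_c(F)$ is the determinant of order $m+1$ whose $i$th row is
$$\big(\lambda_1(f_if_{m+2}),\dots,\lambda_1(f_if_{2m+1}),\ \lambda_{1/2}(f_i)\big).$$
Suppose it is nonzero. Its first $m$ columns are distinct and nonzero. So $f_{m+2},\dots,f_{2m+1}$ have distinct charges, and at least $m$ different charges occur among $f_1,\dots,f_{m+1}$. Its rows are distinct, so these last monomials are distinct.

If their charges all differ, their degrees sum to at least $D_0(m+1)\ge D_0(m)+2$, since $m\ge3$. Otherwise two of them share a charge, and one of the two has degree at least the absolute value of that charge plus 2. The sum is again at least $D_0(m)+2$. Thus $\deg F\ge2D_0(m)+2$, and $n^*\ge D_0(m)+1$. □

Proof of the lower bounds in Theorem 3

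*Proof.* In the resonant case take $\ell\ge2$ with $\ell a$ resonant, and $d=J-1$. In the other case take $\ell=2$ and $d=J$. If (4) is nonzero, then $f_1,\dots,f_r$ are linearly independent. In the resonant case they are independent modulo multiples of $Q^{J-1}$, by Property 3.

Polynomials of degree at most $L$ form a space of dimension at most $(L+1)^J$. Modulo $Q^{J-1}$, the dimension is the number of monomials with degree in $(L-J(J-1),L]$, which is at most $J^2(L+1)^{J-1}$. In both cases the $i$th smallest degree among $f_1,\dots,f_r$ is therefore at least $(i/J^2)^{1/d}-1$. Hence
$$Jn^*\ge\sum_{i=1}^r\big((i/J^2)^{1/d}-1\big),$$
which has order $K^{1+1/d}$. □

Proof of Theorem 4(c)

*Proof.* Linear independence requires $|\Pi|$ to be at most the number of tables, so
$$|\Pi|\le\binom{n^*+K-1}{K-1}^J\le\big(e(1+n^*/K)\big)^{JK}.$$
For $K\ge3$ put $q=\lfloor K/\log K\rfloor$. Placing the first $q$ subtypes in different blocks and distributing the others among them gives $|\Pi|\ge q^{K-q}\ge(q/e)^K$. Thus $1+n^*/K\ge e^{-1}(q/e)^{1/J}$, which proves the claim. □

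## Appendix C

Proof of the upper bound in Theorem 1

*Proof.* Given $c\ne0$, we construct $F$ of small total degree with $\Lambda_c(F)\neq0$. We identify polynomials in $z,w$ with functions of a complex variable by setting $w=\bar z$.

Choose $\pi$ with $c_\pi\ne0$ and with as few blocks as possible. Let $S$ be the set of its singletons, and let $r\le K/2$ be the number of its other blocks. If $r=0$, then $c$ is supported on $\pi$ alone and $F=1$ works. Otherwise choose representatives $k_1,\dots,k_r$, one from each of these blocks. Let $N$ be the set of subtypes outside $T=S\cup\{k_1,\dots,k_r\}$, so that $r\le|N|\le K-r$.

For a surjection $\tau:N\to\{1,\dots,r\}$, let $\sigma_\tau$ have the singletons of $S$ and the blocks $\{k_i\}\cup\tau^{-1}(i)$. Write $c_\tau=c_{\sigma_\tau}$ and $m_i(\tau)=|\tau^{-1}(i)|$. The partition $\pi$ has this form. Among surjections with $c_\tau\ne0$, choose $\tau_0$ to maximize $\sum_{k\in N}\tau(k)$.

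*Step 1: a nonzero polynomial.* There are $\lfloor(L+1)^2/4\rfloor$ monomials of positive charge and degree at most $L$. When they are listed by degree, the $i$th has degree $L_i=\lceil2\sqrt i\rceil-1$. Recursively choose a nonzero $h_i$ in the span of the first $i$ of them that vanishes at $\zeta_1,\dots,\zeta_{i-1}$, and then a point $\zeta_i$ of the open unit disc with $h_i(\zeta_i)\neq0$. Define
$$H(\xi_1,\dots,\xi_r)=\sum_\tau c_\tau\prod_{k\in N}h_{\tau_0(k)}(\xi_{\tau(k)})\prod_{i=1}^r m_i(\tau)\big(1-|\xi_i|^2\big)^{m_i(\tau)-1},$$
where the sum is over surjections. At $(\zeta_1,\dots,\zeta_r)$, a term vanishes unless $c_\tau\neq0$ and $\tau(k)\ge\tau_0(k)$ for all $k$. By maximality only $\tau_0$ remains, and its term is nonzero. So $H\ne0$.

Because each $\tau$ is onto, every monomial of $H$ has positive charge in each $\xi_i$. Put
$$F=\overline{H(z_{k_1},\dots,z_{k_r})}\ \prod_{k\in N}h_{\tau_0(k)}(z_k).$$
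Every monomial of $F$ has negative charge at each $k_i$, positive charge at each element of $N$, and zero charge at each element of $S$.

*Step 2: only the $\sigma_\tau$ contribute.* Suppose $c_\sigma\Lambda_\sigma(F)\ne0$. For some monomial of $F$, every block of $\sigma$ has total charge zero. So a block of $\sigma$ meets $N$ if and only if it contains some $k_i$. In particular, every block meets $T$. Now $|T|$ is the number of blocks of $\pi$, and $\sigma$ has at least that many. Each block of $\sigma$ therefore contains exactly one element of $T$. It follows that $\sigma=\sigma_\tau$ for a surjection $\tau$.

The $i$th nonsingleton block of $\sigma_\tau$ has $\beta_b=m_i(\tau)+1$. Property 2 gives
$$\Lambda_c(F)=\int|H|^2>0,$$
where the integral is over $r$ copies of the unit disc with normalized area.

*Step 3: the degree.* Since $\tau_0$ is onto,
$$E:=\sum_{k\in N}L_{\tau_0(k)}\le\sum_{i=1}^rL_i+(|N|-r)L_r .$$
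Also $\deg H\le E+2(|N|-r)$, so $\deg F\le2(E+|N|-r)$. By Property 2,
$$n^*\le\max_{1\le r\le K/2}\Big\{\sum_{i=1}^rL_i+(K-2r)(L_r+1)\Big\}.\tag{5}$$
Use $L_i\le2\sqrt i$ and $\sum_{i\le r}2\sqrt i\le\frac43r^{3/2}+2\sqrt r$. The expression in braces is then at most $2K\sqrt r-\frac83r^{3/2}+K$. Over real $r>0$ this is largest at $r=K/4$, where it equals $\frac23K^{3/2}+K$. □

## Appendix D

For general hyper-parameters, $\lambda_\beta$ need not be a positive measure. We first isolate one partition with a polynomial that vanishes on all the others, and then find a monomial multiplier that gives it a nonzero moment. Call a set of subtypes *scattered* in a partition if no two of its elements share a block.

**Lemma 1.** *Let $\mathcal S$ be a nonempty family of partitions of a set of size $\nu$, and let $d\ge1$. There are $\pi\in\mathcal S$ and a list $\mathcal C$ of nonempty sets such that $\pi$ is the only member of $\mathcal S$ in which all $C\in\mathcal C$ are scattered, and*
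$$\sum_{C\in\mathcal C}|C|\,(|C|-1)^{1/d}\le(2d+1)\,\nu^{1+1/d}.$$

*Proof.* Let $r_\ell(\sigma)$ be the number of blocks of $\sigma$ with at least $\ell$ elements. Choose $\pi\in\mathcal S$ with $(r_1(\pi),r_2(\pi),\dots)$ lexicographically largest, and write $r_\ell=r_\ell(\pi)$. List the blocks of $\pi$ in nonincreasing size, and call the $\ell$th element of the $i$th block $(i,\ell)$. Put each nonempty column $C_\ell=\{(i,\ell):i\le r_\ell\}$ in $\mathcal C$.

For each $\ell$, bisect $\{1,\dots,r_\ell\}$ recursively: an interval $I$ with $|I|\ge2$ splits into a left part $I'$ and a right part $I''$ whose sizes differ by at most one. For every interval that is split, put in $\mathcal C$ the set
$$C_{\ell,I}=\{(i,\ell+1):i\in I',\ i\le r_{\ell+1}\}\cup\{(i,\ell):i\in I''\}.$$
All these sets are scattered in $\pi$.

Suppose they are all scattered in $\sigma\in\mathcal S$. For every $h$,
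$$\sum_{\ell\le h}r_\ell=\sum_{b\in\sigma}|b\cap(C_1\cup\dots\cup C_h)|\le\sum_{b\in\sigma}\min(|b|,h)=\sum_{\ell\le h}r_\ell(\sigma).$$
Lexicographic maximality forces equality for all $h$, and hence equality block by block. So each $b\in\sigma$ has exactly one element in each of $C_1,\dots,C_{|b|}$. There are therefore injections $g_\ell:\{1,\dots,r_{\ell+1}\}\to\{1,\dots,r_\ell\}$ such that $(i,\ell+1)$ and $(g_\ell(i),\ell)$ share a block of $\sigma$.

If $g_\ell(i)>i$, some interval has $i\in I'$ and $g_\ell(i)\in I''$, and then $C_{\ell,I}$ is not scattered. So $g_\ell(i)\le i$ for all $i$. Injectivity gives $g_\ell(i)=i$, and thus $\sigma=\pi$.

The column $C_\ell$ contributes at most $r_\ell^{1+1/d}$ to the sum. The intervals at depth $h\ge0$ are disjoint and satisfy $|I|-1\le2^{-h}r_\ell$. Since $|C_{\ell,I}|\le|I|$, together they contribute at most $2^{-h/d}r_\ell^{1+1/d}$. Finally, $\sum_{h\ge0}2^{-h/d}\le2d$ and $\sum_\ell r_\ell^{1+1/d}\le\nu^{1+1/d}$. □

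For exponent vectors $s,t$, formula (1) gives
$$\lambda_\beta(x^{s+t})=\lambda_\beta(x^s)R_{\beta,t}(s),\qquad R_{\beta,t}(s)=\frac{(\beta+|s|)_{|t|}}{\prod_j(\beta+s_j)_{t_j}}.\tag{6}$$
We regard $R_{\beta,t}$ as a rational function of $s\in\mathbb R^J$, still writing $|s|=\sum_js_j$.

**Lemma 2.** *For every $\beta>0$, the functions $R_{\beta,t}$ with $t_J=0$ are linearly independent. If $\beta$ is not resonant, all the $R_{\beta,t}$ are linearly independent.*

*Proof.* On the hyperplane $|s|=0$, the variables $s_1,\dots,s_{J-1}$ are free. For $t_J=0$, the function $R_{\beta,t}$ restricts there to $(\beta)_{|t|}\prod_{j<J}1/(\beta+s_j)_{t_j}$. The univariate functions $1/(\beta+s_j)_i$, $i\ge0$, have distinct orders of decay and so are independent. The first assertion follows.

For the second, suppose $\sum_tf_tR_{\beta,t}=0$ is a nontrivial finite relation. Since $R_{\beta,t+\mathbf 1}(s)=R_{\beta,\mathbf 1}(s)R_{\beta,t}(s+\mathbf 1)$, we may assume that every $t$ in the relation has positive coordinates. Choose such a $t$ that is maximal in the coordinatewise order. Multiply the relation by $\prod_j(\beta+s_j+t_j-1)$, cancel common factors, and set $s_j=1-\beta-t_j$ for all $j$.

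The term indexed by $t'$ vanishes unless $t'\ge t$, so only the term $t$ remains. It is a nonzero multiple of
$$\big(J-(J-1)\beta-|t|\big)_{|t|}=\prod_{i=1}^{|t|}\big(J-i-(J-1)\beta\big).$$
Since $\beta>0$, this product can vanish only for resonant $\beta$. This is a contradiction. □

**Lemma 3.** *Let $U$ be a set of $\nu$ subtypes, and let $c\ne0$ be indexed by the partitions of $U$.*

*(a) Some polynomial $G$ in $(\mathbf x_k)_{k\in U}$, of degree at most $C_J\nu^{1+1/(J-1)}$ in each condition, has $\Lambda_c(G)\ne0$.*

*(b) Suppose no partition in the support of $c$ has a resonant block. Then there is such a $G$ of degree at most $C_J\nu^{1+1/J}$ in each condition that is divisible by $\prod_{k\in U}Q(\mathbf x_k)^{J-1}$.*

*Proof.* For $\nu=0$ take $G=1$. Otherwise let $d=J-1$ in (a) and $d=J$ in (b). Apply Lemma 1 to the support of $c$, obtaining $\pi$ and $\mathcal C$.

For $C\in\mathcal C$ put $q_C=\lceil|C|^{1/d}\rceil-1$. Since $q_C^d<|C|$ and both are integers, $q_C\le(|C|-1)^{1/d}$. Choose $|C|$ distinct monomials $M_i$ in $x_1,\dots,x_d$ with all exponents at most $q_C$, and let $\Delta_C=\det[M_i(\mathbf x_k)]_{i\le|C|,\,k\in C}$. Then $\Delta_C|_\sigma$ is a nonzero polynomial exactly when $C$ is scattered in $\sigma$.

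Let $F=\prod_{C\in\mathcal C}\Delta_C$, multiplied in case (b) by $\prod_{k\in U}Q(\mathbf x_k)^{J-1}$. Then $F|_\pi\ne0$, and $F|_\sigma=0$ for every other $\sigma$ in the support of $c$. The degree of $F$ in any single variable $x_{k,j}$ is at most $W_k=J-1+\sum_{C\ni k}q_C$, and
$$W:=\sum_kW_k\le(J-1)\nu+(2d+1)\nu^{1+1/d}\le3J\nu^{1+1/d}.$$

Write $F|_\pi=\sum_tf_t\prod_b\mathbf y_b^{t_b}$ and $W_b=\sum_{k\in b}W_k$, so that $t_{b,j}\le W_b$ in every term. In case (a) all $t_{b,J}$ are zero. Products of independent families in disjoint variables are independent, so by Lemma 2 the rational function
$$R(s)=\sum_tf_t\prod_{b\in\pi}R_{\beta_b,t_b}(s_b)$$
is nonzero in both cases. Hence $P(s)=R(s)\prod_{b,j}(\beta_b+s_{b,j})_{W_b}$ is a nonzero polynomial of total degree at most $JW$.

Expand $P$ in the basis $\prod_{b,j}\binom{s_{b,j}}{i_{b,j}}$, and choose a coordinatewise minimal index $s^0$ with nonzero coefficient. Then $s^0$ is a vector of nonnegative integers with $|s^0|\le JW$ and $P(s^0)\ne0$. Pick $k_b\in b$ for each $b\in\pi$, and put $G=F\prod_b\mathbf x_{k_b}^{s^0_b}$. By (6),
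$$\Lambda_c(G)=c_\pi R(s^0)\prod_{b\in\pi}\lambda_{\beta_b}\big(x^{s^0_b}\big)\ne0.$$
The degree of $G$ in each condition is at most $W+JW\le C_J\nu^{1+1/d}$. □

The next lemma separates resonant blocks from the others. Let $U(\pi)$ be the union of the nonresonant blocks of $\pi$.

**Lemma 4.** *Let $c\neq0$ be indexed by $\Pi$, and let $U$ be maximal under inclusion among the sets $U(\pi)$ with $c_\pi\ne0$. Let $G$ be a polynomial in $(\mathbf x_k)_{k\in U}$ divisible by $\prod_{k\in U}Q(\mathbf x_k)^{J-1}$, and let $F$ be a polynomial in the other variables. Then*
$$\Lambda_c(GF)=\sum_{\sigma,\rho}c_{\sigma\cup\rho}\,\Lambda_\sigma(G)\,\Lambda_\rho(F),$$
*where $\sigma$ ranges over partitions of $U$ into nonresonant blocks and $\rho$ over partitions of its complement into resonant blocks.*

*Proof.* By Property 3, $\Lambda_\pi(GF)=0$ if some element of $U$ lies in a resonant block of $\pi$. Every other $\pi$ in the support of $c$ has $U\subseteq U(\pi)$, so $U(\pi)=U$ by maximality. Such a $\pi$ has the form $\sigma\cup\rho$, and $\Lambda_\pi(GF)$ factors as stated. □

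Proof of Theorem 4(a), (b), and of the upper bounds in Theorem 3

*Proof.* Part (a) follows from Lemma 3(a) and Property 1. For (b), let $c\ne0$ and apply Lemma 4 with $F=1$. Only singletons can be resonant, so there is exactly one $\rho$. The vector $(c_{\sigma\cup\rho})_\sigma$ is nonzero by the choice of $U$. Lemma 3(b) then supplies $G$ with $\Lambda_c(G)\ne0$ and degree at most $C_JK^{1+1/J}$ in each condition. The upper bounds in Theorem 3 are special cases. □

## Appendix E

Here $J=2$ and all $\alpha_k=a\ge\frac12$. By Property 2, $\lambda_{2a}$ is a probability measure. Choose real-valued orthonormal polynomials $\chi_1,\chi_2,\dots$ for it as follows. If $a>\frac12$, orthonormalize the monomials in $\operatorname{Re}z,\operatorname{Im}z$ in order of degree. If $a=\frac12$, take $1,\sqrt2\operatorname{Re}z,\sqrt2\operatorname{Im}z,\sqrt2\operatorname{Re}z^2,\dots$.

For a partition $\rho$ of $2r$ subtypes into pairs $\{k_i,k_i'\}$, put $F_\rho=\prod_{i\le r}\chi_i(z_{k_i})\chi_i(z_{k'_i})$. For any pairing $\rho'$ of the same subtypes, orthonormality gives
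$$\Lambda_{\rho'}(F_\rho)=1[\rho'=\rho].\tag{7}$$
The degree of $F_\rho$ is $2D(r)$ if $a>\frac12$, and $2D_0(r)=2\lfloor r^2/4\rfloor$ if $a=\frac12$.

Proof of Proposition 1

*Proof.* Sufficiency follows from (7) and Property 2. Necessity follows from the lower-bound proofs for Theorems 1 and 2, whose relations involve only pairings when $K=2m$. □

Proof of equality in Theorem 2

*Proof.* The resonant blocks are now exactly the pairs. Given $c\ne0$, take $U$ as in Lemma 4 and put $\nu=|U|$. The complement of $U$ has $2r$ elements, where $r=m-\lfloor\nu/2\rfloor$. Choose a pairing $\rho$ of the complement for which $c'=(c_{\sigma\cup\rho})_\sigma$ is nonzero, with $\sigma$ as in Lemma 4. That lemma and (7) give
$$\Lambda_c(GF_\rho)=\Lambda_{c'}(G)$$
for every $G$ in $(\mathbf x_k)_{k\in U}$ divisible by $\prod_{k\in U}Q(\mathbf x_k)$. By Property 2, it suffices to make this nonzero with $\frac12\deg(GF_\rho)\le D_0(m)+K-2m$.

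If $\nu=0$, then $K$ is even and $G=1$ works. If $\nu=1$, then $K$ is odd. Take $G=zw-1$ in the variables of the single element of $U$. It has degree 2, and $\lambda_{1/2}(G)=1$ by (2).

If $\nu\ge2$, Lemma 3(b) with $C_2=18$ gives a suitable $G$ with
$$\tfrac12\deg(GF_\rho)\le18\nu^{3/2}+D_0(r).$$
The summands defining $D_0$ are nondecreasing, $\lfloor\nu/2\rfloor\ge\nu/3$, and $D_0(m)/m\ge(m-1)/4\ge(K-3)/8$. Therefore
$$D_0(m)-D_0(r)\ge\Big\lfloor\frac\nu2\Big\rfloor\frac{D_0(m)}m\ge\frac{\nu(K-3)}{24}.$$
For $K\ge2\times10^5$ we have $(K-3)/24\ge18\sqrt K\ge18\sqrt\nu$. Hence $\frac12\deg(GF_\rho)\le D_0(m)$. In all three cases the required bound holds, and it matches the lower bound of Appendix B. □
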